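\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Off}{\mathsf{Off}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{\sc Approximate universality and complexity of equilibrium
balking strategies for queues in a hidden environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study a first-come first-served queue whose server removes up to $c$ customers at a time, with rates governed by a finite Markovian environment. Identical customers with linear waiting costs see the queue length, but not the environment, and choose whether to join. The case $c=\infty$ is a clearing system, where equilibria can be found one queue length at a time. For every fixed finite $c$, including the $M/M/1$ case $c=1$, we prove that the symmetric equilibria can encode the fixed-point problem of any continuous self-map of a cube, to any prescribed accuracy. Poisson arrivals and a server that is either on or off suffice. With the data and $\varepsilon$ written in unary, computing an $\varepsilon$-equilibrium is PPAD-complete, but takes polynomial time if the number of environmental states is fixed. For $c=1$ and two states with positive service rates $\mu_e$ and loads $\rho_e$, a pure threshold equilibrium exists for every reward if and only if $(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$.

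\section{Introduction}

A passenger who reaches a station can count the people waiting, but usually cannot tell how well the line is running. The count tells him how many are ahead of him, and it is also evidence about the service. What this evidence means depends on how the earlier passengers behaved, since those who balked cannot be seen. The passengers therefore play a game, even though nobody's waiting time is affected by later arrivals.

The economic analysis of balking goes back to Naor (1969), who showed that the customers of an observable $M/M/1$ queue follow a threshold strategy. Hassin and Haviv (2003) and Hassin (2016) survey the many models for which the form of the equilibria has since been determined. Economou and Manou (2013) isolated the role of the queue length as a signal. In their model a two-state environment governs the rates $\lambda_e$ and $\mu_e$, and each visit of the server removes everybody. With $\rho_e=\lambda_e/\mu_e$, they found threshold or reverse-threshold equilibria according to the sign of $(\mu_1-\mu_2)(\rho_1-\rho_2)$, and gave an algorithm that computes them. Manou, Economou and Karaesmen (2014) treated renewal visits with random capacities, assuming that customers who cannot board leave, so that each visit still empties the station.

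When unserved customers stay, less is known. Economou and Kanta (2008) analyzed a server with exponential up and down periods. Non-threshold equilibria were found by Altman and Hassin (2002) in the $M/G/1$ queue, and by Debo and Veeraraghavan (2014) under uncertain service rate and value. Kerner (2011) showed that equilibria of the $M/G/1$ queue can nevertheless be computed recursively. The closest work is that of Avrachenkov and Yechiali (2026) on the $M/M/1$ queue in a two-state environment. They prove that an equilibrium has threshold form if its stationary distribution satisfies a likelihood ratio condition, which they reduce to $(\mu_1-\mu_2)(\rho_1-\rho_2)\le 0$ in the limit of a very slow environment. Simulation schemes for broad classes of queueing games have been proposed by Ravner and Snitkovsky (2021) and by Knight, Palmer-Liyu and Hutton (2026).

Our aim is to decide whether a general structure theorem, or a general efficient algorithm, lies behind these results. We keep the reward-cost structure of Economou and Manou (2013), allow any finite environment, and give the server a fixed finite capacity $c$. The main result is that, up to an arbitrarily small error, the equilibrium problem is then as general as Brouwer's theorem. For every continuous $F:[0,1]^d\to[0,1]^d$ we construct a queue with Poisson arrivals and an on--off server, in which the balking odds of every equilibrium, summed over $d$ intervals of queue lengths and rescaled, form an approximate fixed point of $F$. Conversely, regions of nonzero fixed point index give rise to equilibria (Theorem \ref{universal}). Every nonempty compact subset of the cube is approximately an equilibrium set in these coordinates (Corollary \ref{sets}).

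For a rich class of maps the construction has polynomial size. It follows that finding an $\varepsilon$-equilibrium is PPAD-complete, even when the data and $\varepsilon$ are written in unary (Theorem \ref{ppad}). Naor's game with a hidden on--off server is thus as hard as finding a Nash equilibrium of an arbitrary bimatrix game (Daskalakis, Goldberg and Papadimitriou (2009), Chen, Deng and Teng (2009)). Universality theorems are known for exchange economies (Mas-Colell (1977)) and for finite games (Datta (2003)), where the preferences are at the disposal of the construction. Here all customers have the same linear payoff and only the server's schedule can be chosen. We know of no earlier result of either kind for a join-or-balk game in a single queue.

The remaining sections are arranged as follows. Section 2 defines the game. Section 3 treats two states and $c=1$, and shows for all switching rates that the sign condition of Economou and Manou characterizes the existence of pure equilibria for every reward. Section 4 constructs the environments used in the main result and estimates the expected net benefits. Section 5 derives the equilibria and the complexity results, including a polynomial algorithm for unary data and any fixed number of states. Section 6 discusses the scope of the results.

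\section{The model}

The environment $\{E(t)\}$ is an irreducible continuous-time Markov chain with $m$ states and generator $Q=(q_{ee'})$. In state $e$, customers arrive at rate $\lambda_e>0$ and the server visits at rate $\mu_e\ge0$, where $\mu_{\max}=\max_e\mu_e>0$. A visit offers $c$ seats to the customers who have waited longest, and the others stay. We call the number $N(t)$ of customers present the \emph{level}. An arrival observes only the level. If he joins, he receives a reward $R>0$, pays $C>0$ per unit of time in the system, and cannot renege. If he balks, he gets zero. An \emph{on--off system} is one in which $\lambda_e=C=1$ and $\mu_e\in\{0,M\}$ for some $M$.

A customer who joins in state $(n,e)$ stays for a mean time $w(n,e)$, the mean time from $e$ until the $\lceil(n+1)/c\rceil$-th visit. This does not depend on the strategies. Since $w(n,e)\ge(n+1)/(c\mu_{\max})$, balking is strictly better at all levels $n\ge\bar n=\lceil cR\mu_{\max}/C\rceil$. A strategy is therefore a vector $\theta\in[0,1]^{\bar n}$ of joining probabilities $\theta_0,\dots,\theta_{\bar n-1}$.

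If everybody follows $\theta$, the finite chain $(N(t),E(t))$ has a single recurrent class. Its stationary distribution $p(n,e)$ is continuous in $\theta$. A tagged customer who follows $\theta'$ earns $\sum_n\theta'_n\Phi_n(\theta)$, where
\[
\Phi_n(\theta)=\frac{\sum_e\lambda_ep(n,e)\,(R-Cw(n,e))}{\sum_{k,e}\lambda_ep(k,e)}.
\]
We call $\theta$ an \emph{$\varepsilon$-equilibrium} if no deviation gains more than $\varepsilon$, that is, if
\begin{equation}\label{regret}
\sum_{n<\bar n}\big[(1-\theta_n)\Phi_n^++\theta_n\Phi_n^-\big]\le\varepsilon .
\end{equation}
An \emph{equilibrium} is a $0$-equilibrium. Thus all equilibria in this paper are symmetric. We write
\[
\delta_n=\frac{1-\theta_n}{\theta_n}\in[0,\infty],\qquad S(n)=\sum_{k=0}^n\delta_k,\qquad \psi(u)=\min\{1,\max\{0,u\}\}.
\]
In the absence of service, $\delta_n$ is the mean number of customers who balk at level $n$ before one joins. The norm $\|\cdot\|$ is the maximum norm.

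\begin{remark}\label{clearing}
In the clearing case $c=\infty$ there is no bound $\bar n$, but the row vectors $p_n=p(n,\cdot)$ satisfy
\[
p_n\big(\mathrm{diag}(\theta_n\lambda_e+\mu_e)-Q\big)=\theta_{n-1}\,p_{n-1}\,\mathrm{diag}(\lambda_e),\qquad n\ge1.
\]
For $n=0$ the right side is $\pi\,\mathrm{diag}(\mu_e)$, where $\pi$ is the stationary law of the environment. Hence $\Phi_n$ depends only on $\theta_0,\dots,\theta_n$, and in every environment the equilibrium conditions can be solved one variable at a time. From now on $c$ is fixed and finite.
\end{remark}

\section{The alternating environment: Threshold strategies}

The $k$-threshold strategy prescribes joining exactly at the levels $n<k$. On its recurrent states, every pure strategy coincides with one of these.

\begin{thm}\label{two}
Let $c=1$ and $m=2$, and fix positive rates $\lambda_e,\mu_e,q_{12},q_{21}$. If $(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$, a pure threshold equilibrium exists for every $R/C$. Otherwise there is an open interval of values of $R/C$ for which no pure equilibrium exists.
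\end{thm}

\begin{proof}
Let $p^k$ be the stationary distribution under the $k$-threshold strategy. For $n\le k$ put $y^k_n=p^k(n,1)/p^k(n,2)$, and let $\bar w^k_n$ be the mean sojourn time of an arrival who sees $n$ and joins. It is the average of $w(n,1)$ and $w(n,2)$ with weights proportional to $\lambda_1y_n^k$ and $\lambda_2$. The first-step equations for $w$ show that $\Delta_n=w(n,1)-w(n,2)$ satisfies
\[
(1+q_{12}/\mu_1+q_{21}/\mu_2)\,\Delta_n=\Delta_{n-1}+1/\mu_1-1/\mu_2,\qquad\Delta_{-1}=0.
\]
So $\Delta_n$ has the sign of $\mu_2-\mu_1$. If $\rho_1=\rho_2$, then $p^k(n,e)$ is proportional to $\pi_e\rho_1^n$, and $\bar w_n^k$ does not depend on $k$. Otherwise label the states so that $\rho_1>\rho_2$. We claim that
\begin{equation}\label{odds}
y_n^k<y_n^n\qquad\text{for }n<k.
\end{equation}

Put $J_{-1}=J_k=0$ and $J_n=\lambda_1p^k(n,1)-\mu_1p^k(n+1,1)$ for $0\le n<k$. The cut equations (for $n<k$) and the balance equations (for $n\le k$) give
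\[
J_n=\mu_2p^k(n+1,2)-\lambda_2p^k(n,2),\qquad J_n-J_{n-1}=q_{21}p^k(n,2)-q_{12}p^k(n,1).
\]
Suppose that the smallest of $J_0,\dots,J_{k-1}$ is $J_n\le0$. The second identity yields $y^k_n\ge q_{21}/q_{12}\ge y^k_{n+1}$. The two expressions for $J_n$ yield $y^k_{n+1}\ge(\rho_1/\rho_2)y^k_n$, a contradiction. Hence $J_n>0$ for $0\le n<k$.

Fix $n<k$, and let $\mathcal Q$ be the generator of the $n$-threshold chain on the levels $0,\dots,n$. On these levels let $v=p^k-\gamma p^n$, with $\gamma$ the largest constant for which $v\ge0$. Then $v\mathcal Q$ equals $J_n$ at $(n,1)$, equals $-J_n$ at $(n,2)$, and vanishes elsewhere. At a zero of $v$ we have $v\mathcal Q\ge0$, so $v(n,2)>0$. If also $v(n,1)>0$, then $v\mathcal Q=0$ at every zero of $v$, so every state with a transition into a zero is itself a zero. Irreducibility would force $v\equiv0$. Thus $v(n,1)=0<v(n,2)$, which proves \eqref{odds}.

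If $(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$, we conclude that $\bar w_n^k\le\bar w_n^n$ for $n<k$. Take the least $k$ with $\bar w_k^k\ge R/C$. Then $k\le\bar n$ and $\bar w_n^k<R/C$ for all $n<k$, so the $k$-threshold strategy is an equilibrium. If the product is positive, \eqref{odds} gives $\bar w_0^k>\bar w_0^0$ for all $k\ge1$. For $R/C$ slightly above $\bar w_0^0$, the threshold $0$ and the finitely many thresholds $1\le k\le\bar n$ all violate the equilibrium condition at level $0$.
\end{proof}

\section{General environments: Preliminaries}

We first encode maps of the following kind.

\begin{defn}
A \emph{ramp map} is a map $F:\mathbb R_+^d\to[0,1]^d$ of the form
\[
F_i=f_{2i-1}-f_{2i},\qquad f_j(x)=\frac1h\sum_{a\in A_j}\psi(b_a-k_a\cdot x),\quad 1\le j\le 2d.
\]
Here $h$ and the $b_a$ are positive integers, $k_a\in\mathbb Z_+^d$, and the $A_j$ are disjoint finite sets with union $A$. Its \emph{size} is the largest of the numbers $d$, $h$, $|A|$, $b_a$ and $\sum_ik_{a,i}$.
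\end{defn}

Throughout this section $F$ is a ramp map of size at most $s$, and the integer $s$ exceeds a sufficiently large constant depending on $c$. The symbols $O(\cdot)$ and $o(1)$ refer to $s\to\infty$. They are uniform in $F$, in the strategy and in the level.

\subsection{The environment}

Set
\begin{gather*}
r=s^{10},\qquad L=s^{27},\qquad K=2hs^{44},\qquad W=K/s,\qquad H=5dLK,\\
R=T=H^2,\qquad D=T^4,\qquad M=T^6,\qquad \lambda_e=C=1.
\end{gather*}
For $1\le j\le2d$ let $n_j=jLK$ and $I_j=\{n:|n-n_j|\le LK/4\}$. We call these intervals of levels \emph{zones}. The \emph{code} of a strategy is the vector $x=x(\theta)$ given by
\begin{equation}\label{code}
x_i=\frac1K\sum_{n\in I_{2i}}\delta_n,\qquad 1\le i\le d.
\end{equation}

There are three kinds of environmental states.
\begin{itemize}
\item An \emph{off-stage} has $\mu_e=0$ and is left at rate $1$. The number of arrivals in it is geometric with mean $1$.
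\item An \emph{on-stage} has $\mu_e=M$ and is left at rate $cM$. The number of seats offered in it is $c$ times a geometric variable, and has mean $1$.
\item The single \emph{reset state} has $\mu_e=M$ and is left at rate $1/D$.
\end{itemize}
On leaving the reset state, the environment selects a \emph{script}, with probability proportional to the script's weight. A script is a finite sequence of stages of its own, which are visited in order before the environment returns to the reset state. A script and the following reset form a \emph{cycle}. We write $\Off(k)$ and $\On(k)$ for blocks of $k$ stages of each kind. There are two kinds of scripts.

\medskip\noindent\textbf{Probes.} For each $j$, each $a\in A_j$ and each integer $y$ with $(b_a-1)rK<y\le b_arK$, there is a probe of weight $1/(hrT)$. It consists of
\begin{enumerate}
\item $\Off(LK/2)$;
\item for $i=1,\dots,d$ in turn, two blocks $\Off(LK)$ and then $rk_{a,i}$ copies of the pair $\On(LK),\Off(LK)$;
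\item $\On((2d-j+1)LK)$ and then $\Off(LK/2+y)$.
\end{enumerate}
The \emph{nominal level} in a probe is the number of completed off-stages minus the number of completed on-stages. It ends at $n_j+y$. Each $\Off$ block in item 2, which we call a \emph{full ascent}, carries it across one zone. The number $\kappa_{a,l}$ of full ascents across $I_l$ is $1$ for odd $l$ and $1+rk_{a,i}$ for $l=2i$. A probe has at most $s^{12}$ $\Off$ blocks and at most $s^{39}K$ stages.

\medskip\noindent\textbf{The timetable.} Put $\tau_0=0$ and
\[
\nu_j=\frac1h\sum_{a\in A}\kappa_{a,j},\qquad\alpha_j=s\lceil j/2\rceil,\qquad\tau_j=n_j+K(\nu_j+\alpha_j).
\]
Since $\nu_j+\alpha_j\le3s^{12}$, the $\tau_j$ are increasing integers below $H$. The timetable has weight $1$. It begins with the block $\Off(T)$, called the \emph{pause}, and continues with $\On(LK),\Off(\tau_j-\tau_{j-1})$ for $j=1,\dots,2d$. Every script has at most $2T$ stages.

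\medskip
The idea is as follows. The more customers have balked at levels up to $n$, the later in the pause somebody joins at level $n$, and the less he waits. This pushes $S$ in each zone towards a value set by the timetable. A probe sweeps the queue through the zones many times and loses the balking customers on each sweep, so it ends about $rK\,k_a\cdot x$ below its nominal level. Whether its last ascent reaches $n_j$ therefore depends on $k_a\cdot x$. Joining during a probe is profitable, so this dependence shifts the value of $S$ in zone $j$ by about $-Kf_j(x)$.

\subsection{Expected net benefit functions}

For a given strategy, let $\Psi_n$ be the sum over the scripts of the weight times the stationary expectation of
\[
\int_{\rm cycle}\mathbf 1\{N(t)=n\}\,\big(R-w(n,E(t))\big)\,dt
\]
in a cycle with that script. By the cycle formula $\Phi_n=\Psi_n/\Omega$, where $\Omega\le4D$ is the weighted sum of the mean cycle lengths.

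Define $\Psi^\circ_n$ and $w^\circ$ in the same way for the \emph{ideal system}. There each script starts from an empty queue, the on-stages offer their seats in zero time, and the reset removes everybody in zero time.

\begin{lem}\label{ideal}
For every strategy, $\Psi_n=\Psi_n^\circ+o(1)$ for $1\le n\le H$, and $\Psi_0\ge\Psi_0^\circ-o(1)$.
\end{lem}

\begin{proof}
A customer who joins at a level $n\le H$ needs at most $H+1$ visits. He spends a mean time at most $(H+1)/M$ in the current or next reset, and outlasts it with probability at most $(H+1)/(MD)$. So $w^*=\max_{n\le H,e}w(n,e)$ satisfies $w^*\le2T+(H+1)/M+w^*(H+1)/(MD)$, which gives $w^*\le3T$. The on-stages of a script last a mean time at most $2T/M$. Therefore, for $n\le H$, all net benefits are $O(T)$, they are positive in the reset state, and $w(n,e)=w^\circ(n,e)+O(T/M)$ in the off-stages.

Let $b$ be the mean time for which the queue is nonempty during a reset. The next cycle starts nonempty with probability $b/D$. The mean number of visits in a reset that find a customer is $Mb$, so $Mb\le\bar n+D$. As $\bar n=cTM$, we get $b/D=O(T^{-3})$. The mean level at the start of a reset is at most $\bar nb/D+2T$. The same count now gives $Mb\le\bar nb/D+2T+D$, so $b=O(T^{-2})$.

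Consequently the reset contributes $O(1/T)$ to $\Psi_n$ for $1\le n\le H$, and a nonnegative amount to $\Psi_0$. The on-stages contribute $O(T^2/M)$. In the off-stages the real and ideal queues can be coupled to agree, unless the cycle starts nonempty or somebody arrives in an on-stage. This event has probability $O(T^{-3})$ and is independent of the durations of the off-stages. It therefore changes $\Psi_n$ by $O(1/T)$.
\end{proof}

Call an event \emph{negligible} if its probability is $O(s^{-k})$ for every $k$. The counts and benefits below have second moments polynomial in $s$, so negligible events can be ignored, by the Cauchy--Schwarz inequality. We use two tail bounds.

\begin{itemize}
\item[(T1)] Consider an ideal probe, or the ideal timetable after the pause. Outside a negligible event, for all $k$, the number of arrivals in the first $k$ off-stages and the number of seats in the first $k$ on-stages are within $W/2$ of $k$. This follows from Bernstein's inequality and a union bound, since $W^2/(s^{39}K)\ge s^3$ and $W\ge s^3$.
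\item[(T2)] If $X$ is a sum of independent geometric variables on $\{0,1,\dots\}$ and $\beta\ge\max\{1,\mathbb EX\}$, then $\mathbb P(X\ge z\beta)\le e^{1-z/4}$. Indeed, at $t=1/(4\beta)$ a summand of mean $\delta$ has moment generating function $(1-\delta(e^t-1))^{-1}\le e^{\delta/\beta}$.
\end{itemize}

Let $\tilde w(n)$ be the mean ideal waiting time, counted from the end of the pause, of the customer in position $n+1$. Thus
\[
\tilde w(n)=\sum_{j=1}^{2d}(\tau_j-\tau_{j-1})\,\mathbb P(\text{the first $j$ $\On$ blocks offer at most $n$ seats})\le\tau_{2d},
\]
and (T1) gives
\begin{equation}\label{wtilde}
\tilde w(n)\le\tau_{j-1}+o(1)\ \text{ if }n<n_j-W,\qquad\tilde w(n)\ge\tau_j-o(1)\ \text{ if }n\ge n_j+W.
\end{equation}
Whenever $S(n)<\infty$ we define
\[
G_n=S(n)-\theta_n\Psi_n,\qquad\hat S(n)=\max_{k\le n}G_k^+,
\]
with $S(-1)=\hat S(-1)=0$. As we will see, the equilibrium conditions up to level $H$ amount to $S=\hat S$.

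\begin{lem}\label{pause}
Let $n\le H$.
\begin{itemize}
\item[(a)] If $S(n)\le11H$, the pause contributes $S(n)+n+1-\tilde w(n)+o(1)$ to $\theta_n\Psi_n^\circ$. Moreover $G_n\le s^{13}K/2$, and $G_n\le-1/2$ unless $n\in I_j$ and $n\ge n_j-W$ for some $j$.
\item[(b)] If $S(n-1)\le s^{13}K$ and $\theta_n\le1/(10H)$, then $\Psi_n\ge H^2$.
\end{itemize}
\end{lem}

\begin{proof}
Number the stages of the pause $0,\dots,T-1$. Since $R=T$, joining at level $n$ in stage $k$ has ideal net benefit $k-\tilde w(n)$. In all other off-stages the ideal net benefit is positive, because fewer than $T$ stages remain.

Let $Z_n$ be the stage in which somebody joins at level $n$ when the pause is prolonged indefinitely, with $Z_{-1}=0$. It is a sum of independent geometric variables with means $1/\theta_0,\dots,1/\theta_n$, so $\mathbb EZ_n=n+1+S(n)$.

(a) The pause contributes $\mathbb E[(Z_n-\tilde w(n))\mathbf 1\{Z_n<T\}]$, and $\{Z_n\ge T\}$ is negligible by (T2). This proves the first statement. By Lemma \ref{ideal} we then have $G_n\le\tilde w(n)-n-1+o(1)$. The other statements follow from \eqref{wtilde}, $\tilde w\le\tau_{2d}$ and $\tau_j\le n_j+3s^{12}K$.

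(b) We have $\mathbb EZ_{n-1}\le2H$, so $Z_{n-1}\le10H$ with probability at least $4/5$. Given such a value of $Z_{n-1}$, the mean time spent at level $n$ in a stage $k\in[10H,20H)$ is $(1+\theta_n)^{-(k-Z_{n-1}+1)}\ge e^{-2}$. The net benefit there is at least $9H$. Only stages $k<H$ can contribute negatively, and they contribute at least $-H^2$ in total. Hence $\Psi_n\ge(72e^{-2}-1)H^2-o(1)\ge H^2$.
\end{proof}

We call a strategy \emph{regular} if $S(H)\le s^{13}K$ and the sum of the $\delta_n$ over the levels $n\le H$ outside the zones is at most $2$. For $a\in A_j$ and $n\in I_j$, let $q_a(n)$ be the probability that somebody joins at level $n$ in the last block of an ideal probe for $a$, when $y$ is chosen uniformly.

\begin{lem}\label{probe}
If $\theta$ is regular and $n\in I_j$, then
\begin{equation}\label{Gformula}
G_n=\tilde w(n)-n-K\nu_j-\frac Kh\sum_{a\in A_j}q_a(n)+O(1).
\end{equation}
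If in addition $S(H)\le2s^2K$, then for $a\in A_j$
\begin{equation}\label{qformula}
\big|q_a(n)-\psi(b_a-k_a\cdot x)\big|\le\frac{|n-n_j|}{rK}+O(s^{-2}).
\end{equation}
\end{lem}

\begin{proof}
The quantity $\theta_n\Psi_n^\circ$ is the weighted mean total benefit of the customers who join at level $n$. In the timetable, outside a negligible event, $Z_H<T$ and the level after the pause stays above $H-2dLK-W$, hence above all zones. So the timetable contributes $S(n)+n+1-\tilde w(n)+o(1)$.

Now fix $a\in A$, and realize its probes as initial segments of the longest one. Within an $\Off$ block the level cannot fall. We may therefore assign in advance, to each $\Off$ block and each level $k\le H$, an independent geometric \emph{balking count} of mean $\delta_k$. It is the number of customers who would balk at that level in that block before one joins. The sum of all counts has mean at most $s^{25}K$. By (T2) it is at most $s^{26}K$ outside a negligible event.

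Assume this bound and (T1). By induction over the stages, the level stays below $H$, no seat is wasted, and after each stage the level is within $s^{26}K+W<LK/8$ of the nominal level. Here we use that the nominal level is at least $LK/2$ during the $\On$ blocks. So each full ascent crosses all of its own zone and meets no other. The first block meets no zone, and the last block can meet only the zone $I_l$ with $a\in A_l$.

Up to a negligible error, the mean number of joins at level $n$ is thus $\kappa_{a,j}$, plus $q_a(n)$ if $a\in A_j$. Each has net benefit $T-O(s^{39}K)$, and the probes for $a$ have total weight $K/(hT)$. Replacing these benefits by $T$ causes a total error $O(s^{51}K^2/T)=o(1)$. Summing over $a$ and applying Lemma \ref{ideal} gives \eqref{Gformula}.

Suppose next that $S(H)\le2s^2K$ and $a\in A_j$. Let $X$ be the sum, over the full ascents, of their balking counts in their own zones. Let $X'$ be the sum of all counts that belong to the last block or to levels outside the zones. With $\sigma_l=\sum_{k\in I_l}\delta_k$, we have
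\begin{gather*}
\mathbb EX=\sum_l\kappa_{a,l}\sigma_l=rK\,k_a\cdot x+O(s^2K),\qquad \mathbb EX'=O(s^2K),\\
\mathrm{Var}\,X\le\sum_l\kappa_{a,l}(\sigma_l+\sigma_l^2)=O(s^{15}K^2).
\end{gather*}
Outside the negligible events above, the final level is within $X'+W$ of $n_j+y-X$, and somebody joins at level $n$ in the last block exactly when the final level exceeds $n$. The variable $y$ is independent of $(X,X')$, and $\mathbb P(y>z)=\psi(b_a-z/(rK))+O(1/(rK))$ for all real $z$. Since $\psi$ is $1$-Lipschitz and
\[
\mathbb E\big[\,|X-rK\,k_a\cdot x|+X'+W\big]=O(s^{15/2}K)=O(rKs^{-2}),
\]
we obtain \eqref{qformula}.
\end{proof}

\begin{prop}\label{response}
If $\theta$ is regular, then on $\{0,\dots,H\}$ the function $\hat S$ increases only inside the zones, and $\hat S(H)\le2s^2K-2$. If in addition $S(H)\le2s^2K$, then the total increase of $\hat S$ over $I_{2i}$ is $K\big(F_i(x)+O(1/s)\big)$ for every $i$.
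\end{prop}

\begin{proof}
By Lemma \ref{pause}(a), only levels $n\in I_j$ with $n\ge n_j-W$ can have $G_n>0$. For these levels, \eqref{wtilde} and \eqref{Gformula} give
\[
G_n\le K\alpha_j-(n-n_j)-\frac Kh\sum_{a\in A_j}q_a(n)+O(1),
\]
with equality at $n=n_j+W$. In particular $\hat S(H)\le s^2K+W+O(1)$.

If $S(H)\le2s^2K$, then by \eqref{qformula} the term $(K/h)\sum_aq_a(n)$ differs from $Kf_j(x)$ by at most $(s/r)|n-n_j|+O(K/s)$. As $s/r<1$ and $W=K/s$, the maximum of $G_n$ over these levels is $K(\alpha_j-f_j(x))+O(K/s)$.

The numbers $\alpha_j-f_j(x)$ are nonnegative, because $0\le f_j\le s$. They are also nondecreasing in $j$: the step from $2i-1$ to $2i$ is $F_i(x)\ge0$, and the step from $2i$ to $2i+1$ is at least $s-f_{2i+1}(x)\ge0$. Hence $\hat S(\max I_j)=K(\alpha_j-f_j(x))+O(K/s)$. Subtracting the values for $j=2i-1$ and $j=2i$ completes the proof.
\end{proof}

\section{General environments: Equilibrium strategies}

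\subsection{Universality}

We first show that the estimates of Section 4 apply to every approximate equilibrium.

\begin{prop}\label{sound}
In the system of Section 4, every $\varepsilon$-equilibrium with $\varepsilon=1/(4D)$ is regular, and its code satisfies $\|x-F(x)\|=O(1/s)$.
\end{prop}

\begin{proof}
By \eqref{regret},
\begin{equation}\label{regret2}
\sum_k\big[(1-\theta_k)\Psi_k^++\theta_k\Psi_k^-\big]\le1.
\end{equation}
If $S(n)<\infty$, this implies $G_k\le S(k)+1$ for $k\le n$, and
\begin{equation}\label{compl}
\sum_{k\le n}\delta_k\,(S(k)-G_k)^+\le1.
\end{equation}
The first fact gives $\hat S(n)\le S(n)+1$. The levels $k\le n$ with $S(k)>\hat S(n)+1$ form a final segment of $\{0,\dots,n\}$, and by \eqref{compl} their $\delta_k$ sum to at most $1$. Hence
\begin{equation}\label{close}
|S(n)-\hat S(n)|\le2.
\end{equation}

Suppose that $S(n)>s^{13}K$ for some $n\le H$, possibly with $S(n)=\infty$, and take the least such $n$. If $\theta_n\le1/(10H)$, Lemma \ref{pause}(b) contradicts \eqref{regret2}. Otherwise $S(n)\le11H$, so Lemma \ref{pause}(a) gives $\hat S(n)\le s^{13}K/2$, which contradicts \eqref{close}. Thus $S(H)\le s^{13}K$.

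At levels $k\le H$ outside the zones, $S(k)-G_k\ge1/2$. So \eqref{compl} shows that $\theta$ is regular. The first part of Proposition \ref{response} and \eqref{close} now give $S(H)\le2s^2K$. The second part and \eqref{close} give $x_i=F_i(x)+O(1/s)$.
\end{proof}

In the next theorem, a map on $[0,1]^d$ is extended to $\mathbb R^d$ by first applying $\psi$ to each coordinate. We use the fixed point index on Euclidean spaces and on their compact convex subsets. It is invariant under homotopies without fixed points on the boundary, it has the excision and commutativity properties, and a nonzero index implies a fixed point (see Granas and Dugundji (2003)).

\begin{thm}\label{universal}
Fix a finite capacity $c$. Let $F:[0,1]^d\to[0,1]^d$ be continuous and let $\eta>0$. There is an on--off system, with a code $x(\theta)$ of the form \eqref{code}, that has the following properties.
\begin{itemize}
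\item[(a)] Every equilibrium $\theta$ has a finite code, and $\|x(\theta)-F(x(\theta))\|\le\eta$.
\item[(b)] Let $U\subset\mathbb R^d$ be bounded and open. If $\|z-F(z)\|>\eta$ on $\partial U$ and the index of $F$ on $U$ is nonzero, then some equilibrium has its code in $U$.
\end{itemize}
\end{thm}

\begin{proof}
The extended map $F$ is continuous on the compact space $[0,\infty]^d$. After a small perturbation its values lie in the open cube. By the Stone--Weierstrass theorem, each coordinate is a uniform limit of linear combinations of the functions $e^{-k\cdot x}$, $k\in\mathbb Z_+^d$. Each such function is uniformly approximated on $\mathbb R^d_+$ by
\[
\sum_{l=1}^{g^2}\big(e^{-(l-1)/g}-e^{-l/g}\big)\,\psi(l-gk\cdot x)
\]
as $g\to\infty$. Round the resulting coefficients to multiples of $1/h$, repeat terms, and separate the two signs. This yields a ramp map within $\eta/2$ of $F$ on all of $\mathbb R_+^d$. Apply Section 4 to this ramp map, with $s$ so large that the errors $O(1/s)$ in Propositions \ref{response} and \ref{sound} are at most $\eta/2$. Part (a) follows.

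For (b), describe a strategy by $(\delta_0,\dots,\delta_H,\theta_{H+1},\dots,\theta_{\bar n-1})$. Let $\mathcal K$ be the set of strategies with $S(H)\le2s^2K$ and with $\delta_n=0$ at all levels $n\le H$ outside the zones. In these coordinates $\mathcal K$ is compact and convex, and $x(\cdot)$ is linear. Define $\Gamma$ on $\mathcal K$ by
\[
\delta_n\mapsto\hat S(n)-\hat S(n-1)\quad(n\le H),\qquad\theta_n\mapsto\psi(\theta_n+\Psi_n)\quad(n>H).
\]
This map is continuous. By Proposition \ref{response}, $\Gamma(\mathcal K)\subset\mathcal K$ and $\|x(\Gamma\theta)-F(x(\theta))\|\le\eta$.

At a fixed point of $\Gamma$ we have $S=\hat S$ up to level $H$. So for $n\le H$ we get $\theta_n\Psi_n=S(n)-G_n\ge0$, with equality if $\delta_n>0$. For $n>H$ we get $\theta_n=1$ if $\Psi_n>0$, and $\theta_n=0$ if $\Psi_n<0$. Thus every fixed point of $\Gamma$ is an exact equilibrium.

For $z\in[0,1]^d$, let $\iota(z)\in\mathcal K$ have $\delta_{n_{2i}}=Kz_i$ and all other coordinates zero, so that $x(\iota(z))=z$. Along the straight-line homotopy from $\Gamma$ to $\iota\circ F\circ x$, the code of the image of $\theta$ stays within $\eta$ of $F(x(\theta))$. The homotopy therefore has no fixed point on the relative boundary of $x^{-1}(U)$ in $\mathcal K$. By homotopy invariance, commutativity and excision,
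\[
\mathrm{ind}\big(\Gamma,x^{-1}(U)\big)=\mathrm{ind}\big(\iota\circ F\circ x,\,x^{-1}(U)\big)=\mathrm{ind}(F,U)\ne0.
\]
So $\Gamma$ has a fixed point whose code lies in $U$.
\end{proof}

\begin{cor}\label{sets}
For every finite $c$, every nonempty compact $Y\subset[0,1]^d$ and every $\eta>0$, there is an on--off system whose set of equilibrium codes is within Hausdorff distance $\eta$ of $Y$.
\end{cor}

\begin{proof}
Take a finite $\eta/2$-net $z_0,\dots,z_l$ in $Y$. Choose $0<\xi<\eta/4$ so that the closed balls $B(z_i,2\xi)$ are disjoint. Let $\chi_i$ be continuous with values in $[0,1]$, equal to $1$ on $B(z_i,\xi)$ and to $0$ outside $B(z_i,2\xi)$. Apply Theorem \ref{universal}, with accuracy $\xi/2$, to $F=z_0+\sum_{i\ge1}\chi_i\,(z_i-z_0)$. By (a), every equilibrium code is within $3\xi$ of the net. On $B(z_i,\xi)$ the map $F$ equals $z_i$ and has index $1$. By (b), each of these balls contains an equilibrium code.
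\end{proof}

\subsection{Computation of equilibrium strategies}

For fixed finite $c$, consider the following problem. The input consists of the rates, $R$, $C$ and $\varepsilon>0$, all rational, with numerators and denominators written in unary. The output is an $\varepsilon$-equilibrium. The unary encoding makes $\bar n$ polynomial in the input length, and it makes the hardness statement stronger.

We use the Markov chain tree theorem (see Anantharam and Tsoucas (1989)). For a finite chain with one recurrent class, the stationary probability of a state is proportional to the sum, over the spanning trees directed towards that state, of the product of the rates on the tree.

\begin{thm}\label{ppad}
For every fixed finite $c$, this problem is PPAD-complete. It remains so for on--off systems.
\end{thm}

\begin{proof}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete by Theorem 2.1 of Deligkas, Fearnley, Hollender and Melissourgos (2022). An instance has $d$ nodes, each the output of exactly one gate. One must give the nodes values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.

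For a NOR gate with inputs $i,i'$ and output $j$, put $F_j(x)=\psi(2-4x_i-4x_{i'})$. For a PURIFY gate with input $i$ and outputs $j,j'$, put
\[
F_j(x)=\psi(1)-\psi(2-4x_i),\qquad F_{j'}(x)=\psi(1)-\psi(3-4x_i).
\]
This defines a ramp map of size at most $\max\{2d,8\}$. Suppose that $x\ge0$ and $\|x-F(x)\|\le1/10$. Read $x_i\le1/10$ as $0$, $x_i\ge9/10$ as $1$, and other values as $\bot$. The conditions on inputs in $\{0,1\}$ then hold by substitution. The remaining PURIFY condition holds because $F_j=1$ for $x_i\ge1/2$ and $F_{j'}=0$ for $x_i\le1/2$.

Take $s$ to be $2d$ plus a sufficiently large constant. In the system of Section 4, the number of states and the numerators and denominators of all data, including $\varepsilon=1/(4D)$, are polynomial in $s$. By Proposition \ref{sound}, the code of any $\varepsilon$-equilibrium solves the instance. This proves hardness.

For membership, consider the self-map $\theta\mapsto(\psi(\theta_n+\Phi_n(\theta)))_n$ of $[0,1]^{\bar n}$. It is computable in polynomial time by linear algebra. By the tree theorem, $p(n,e)$ is a ratio of polynomials in $\theta$ of polynomial degree, with nonnegative coefficients whose sum is at most $2^{\poly}$. The denominator is at least $2^{-\poly}$, since some spanning tree uses no arrival transition. So the map is Lipschitz with constant $2^{\poly}$. For such maps, finding a point that is moved by at most $\xi$, with $\xi$ given in binary, is in PPAD (Etessami and Yannakakis (2010)). At such a point the $n$-th term of \eqref{regret} is at most $\xi\max\{1,|\Phi_n|\}$. Since $|\Phi_n|\le2^{\poly}$, a value $\xi=2^{-\poly}$ gives an $\varepsilon$-equilibrium.
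\end{proof}

The hardness comes from the number of environmental states.

\begin{thm}\label{fixedm}
For every fixed $m$ and every fixed finite $c$, the same problem can be solved in polynomial time.
\end{thm}

\begin{proof}
We use dynamic programming on a grid, as Kearns, Littman and Singh (2001) do for graphical games. In this proof the degrees of polynomials may depend on $m$ and $c$. By Cramer's rule the mean time to the next visit is polynomially bounded, so $|R-Cw(n,e)|\le B$ for $n<\bar n$ and some $B=\poly$, which we take to exceed $\varepsilon$. Put $\gamma=\varepsilon/(2B)$. For a positive vector $v=(v(n,e))$ let
\[
u_n(v)=\frac{\sum_e\lambda_ev(n,e)(R-Cw(n,e))}{B\sum_e\lambda_ev(n,e)}\in[-1,1].
\]
For a small $\xi>0$, call a pair $(\theta,v)$ of positive vectors a \emph{certificate} if the following conditions hold for the flows computed from $v$ and the rates under $\theta$.
\begin{itemize}
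\item[(i)] At each state, inflow and outflow agree within a factor $(1+\xi)^2$.
\item[(ii)] Across each cut between consecutive levels, the upward and downward flows agree within the same factor.
\item[(iii)] If $u_n(v)>\gamma$ then $\theta_n=1$, and if $u_n(v)<-\gamma$ then $\theta_n\le2\gamma$.
\end{itemize}
By Brouwer's theorem, the game restricted to $[\gamma,1]^{\bar n}$ has an equilibrium. Its stationary probabilities are at least $2^{-\poly}$, by the tree theorem. Round them and the joining probabilities up to powers of $(1+\xi)^{-1}$. If $\xi/\gamma$ is small, the result is a certificate whose entries lie in a grid of size $\poly/\xi$. Each condition involves at most $c+2$ consecutive levels. So dynamic programming over the levels finds a certificate in time polynomial in the input length and $1/\xi$.

Now take any certificate. By (i) and the irreducibility of $Q$, the $m$ entries of $v$ at any one level agree within a factor $\poly$. Rescale the upward rates at each level by a factor $1+O(\xi)$ so that (ii) holds with equality. The imbalances at the states of level $n$ then sum to zero, and each has absolute value at most $\xi\,\poly\cdot\min_ev(n,e)$. Cancel them by routing extra flow along the environmental transitions within that level. This makes $v$ exactly invariant for a chain whose rates are within a factor $1+\xi\,\poly$ of the true rates.

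By the tree theorem, the normalized $v$ is within a factor $(1+\xi\,\poly)^{2m(\bar n+1)}$ of the true stationary distribution $p$. For a suitable $\xi=1/\poly$ we get $|u_n(v)-u_n(p)|\le\gamma$ for all $n$. By (iii), a customer then gains at most $2\gamma B=\varepsilon$ by deviating, whatever level he observes.
\end{proof}

\section{Summary and conclusions}

In the systems considered here, a customer who could see the environment would have a dominant strategy. The customers interact only through what the queue length reveals. In a clearing system, the behavior at one level affects the inference only at that level and above it (Remark \ref{clearing}). A server of finite capacity also carries this information downwards. We have shown that the resulting feedback can reproduce any continuous fixed-point problem to any accuracy. Consequently, unless all problems in PPAD can be solved in polynomial time, no algorithm finds $\varepsilon$-equilibria of these systems in time polynomial in the number of states, the magnitudes of the data and $1/\varepsilon$. Such an algorithm does exist for each fixed number of states, and for two states and $c=1$ the sign condition found by Economou and Manou (2013) still governs the existence of threshold equilibria.

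The results on general environments are worst-case statements. The environments that we construct are very large and are not reversible, and the encoding is approximate. We have not determined whether the hardness persists for reversible environments, or when $\varepsilon$ is a fixed fraction of the reward.

\section{Bibliography}

\begin{enumerate}
\item Altman, E. and Hassin, R. (2002) Non-threshold equilibrium for customers joining an $M/G/1$ queue. \textit{Proceedings of the 10th International Symposium on Dynamic Games and Applications}.

\item Anantharam, V. and Tsoucas, P. (1989) A proof of the Markov chain tree theorem. \textit{Statistics and Probability Letters} \textbf{8}, 189--192.

\item Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.

\item Chen, X., Deng, X. and Teng, S.-H. (2009) Settling the complexity of computing two-player Nash equilibria. \textit{Journal of the ACM} \textbf{56}, article 14.

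\item Daskalakis, C., Goldberg, P.W. and Papadimitriou, C.H. (2009) The complexity of computing a Nash equilibrium. \textit{SIAM Journal on Computing} \textbf{39}, 195--259.

\item Datta, R.S. (2003) Universality of Nash equilibria. \textit{Mathematics of Operations Research} \textbf{28}, 424--432.

\item Debo, L. and Veeraraghavan, S. (2014) Equilibrium in queues under unknown service times and service value. \textit{Operations Research} \textbf{62}, 38--57.

\item Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022) Pure-Circuit: Strong inapproximability for PPAD. \textit{Proceedings of FOCS 2022}; arXiv:2209.15149.

\item Economou, A. and Kanta, S. (2008) Equilibrium balking strategies in the observable single-server queue with breakdowns and repairs. \textit{Operations Research Letters} \textbf{36}, 696--699.

\item Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. \textit{Annals of Operations Research} \textbf{208}, 489--514; arXiv:1112.5555.

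\item Etessami, K. and Yannakakis, M. (2010) On the complexity of Nash equilibria and other fixed points. \textit{SIAM Journal on Computing} \textbf{39}, 2531--2597.

\item Granas, A. and Dugundji, J. (2003) \textit{Fixed Point Theory}. Springer, New York.

\item Hassin, R. (2016) \textit{Rational Queueing}. CRC Press, Boca Raton.

\item Hassin, R. and Haviv, M. (2003) \textit{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer, Boston.

\item Kearns, M., Littman, M.L. and Singh, S. (2001) Graphical models for game theory. \textit{Proceedings of UAI 2001}, 253--260.

\item Kerner, Y. (2011) Equilibrium joining probabilities for an $M/G/1$ queue. \textit{Games and Economic Behavior} \textbf{71}, 521--526.

\item Knight, V., Palmer-Liyu, G.I. and Hutton, T. (2026) Discrete event population updates: finding game theoretic emergent behaviour in queueing systems with simulation. arXiv:2606.28100.

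\item Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: When is it optimal to wait? \textit{Operations Research} \textbf{62}, 910--925.

\item Mas-Colell, A. (1977) On the equilibrium price set of an exchange economy. \textit{Journal of Mathematical Economics} \textbf{4}, 117--126.

\item Naor, P. (1969) The regulation of queue size by levying tolls. \textit{Econometrica} \textbf{37}, 15--24.

\item Ravner, L. and Snitkovsky, R.I. (2021) Stochastic approximation of symmetric Nash equilibria in queueing games. arXiv:2104.13949.
\end{enumerate}

\end{document}
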